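# Classical Simulation of Dilute Haar Random Gaussian Boson Sampling at Every Fixed Loss and Squeezing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classical samplers that truncate correlations rely on anticoncentration. For Gaussian boson sampling with vacuum inputs, the known guarantee at constant loss requires $\eta\cosh2r<1$, where $\eta$ is the transmission and $r$ the squeezing. We remove this condition in the dilute regime. Let $k$ equally squeezed modes enter a Haar random interferometer with $m\ge k^3$ modes and uniform loss. For every fixed $r>0$ and $0<\eta<1$, we give a classical sampler that uses $O(mk^3)$ real arithmetic operations and whose mean total variation error tends to zero as $k\to\infty$. No rate of convergence is obtained. In the same setting, we show that $\eta\cosh2r=1$ is an exact transition: typical outputs are exponentially more likely than under uniform illumination precisely when $\eta\cosh2r>1$. The sampler crosses this transition by solving corrected mean field equations for the auxiliary field of the Gram hafnian.

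---

Anticoncentration plays two roles in Gaussian boson sampling (GBS) [1]. It supports hardness arguments for the ideal device, and it allows a noisy device to be simulated by discarding high order correlations [2]. Ehrenberg *et al.* found that the second moment form of anticoncentration fails when too few modes are squeezed [3]. Using an auxiliary Gaussian field, Zhao located the boundary at $k\asymp n^2/\log n$ for $k$ squeezed modes and $2n$ photons [4]; see also [5]. At fixed squeezing, $k\asymp n$ lies far below that boundary. One may therefore ask whether the failure of anticoncentration protects lossy GBS from simulation.

For arbitrary interferometers, the efficient samplers of [6,7] require a vanishing transmission. For Haar random interferometers, truncation handles constant loss in several settings [8–10]. The closest result is due to Lim [10], who simulates GBS at every fixed loss when all input modes are squeezed. With vacuum inputs, that theorem assumes $\eta\cosh2r<1$, so for any fixed loss it excludes all sufficiently strong squeezing. Here we cover every fixed $r$ and $\eta$ when $m\ge k^3$.

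Let $U$ consist of the first $k$ columns of a Haar unitary of order $m$. These $k$ inputs carry squeezed vacuum with parameter $r$, and the others carry vacuum. Each photon survives with probability $\eta$. Write $P_U$ for the law of the photon counts $\mathbf n$.

*Simulation theorem.*

**Theorem 1.** Fix $r>0$ and $0<\eta<1$. There is a classical randomized algorithm which, given $U$ with $m\ge k^3$, uses $O(mk^3)$ operations and has an output law $Q_U$ satisfying
$$\lim_{k\to\infty}\ \sup_{m\ge k^3}\ \mathbb E_U\,d_{\rm TV}(P_U,Q_U)=0 .$$

An operation is an exact real arithmetic step or a draw of a standard scalar random variable. The implied constant depends on $r$ and $\eta$, but the exponent does not.

*Two regimes.* Put $V_{1,2}=(e^{\pm2r}-1)/4$ and $s=V_1+V_2=\sinh^2r$. Let $X$ be a standard exponential variable. For $t,\theta\ge0$ with $t+2\theta<2$, consider
$$\sigma_i=\frac{V_i}{1+(t+F)V_i},\qquad b=\sigma_1+\sigma_2=s-c,\qquad F=2\theta\,\mathbb E\frac{cX}{b+cX}.\tag{1}$$
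Take the largest solution $F\in[0,2\theta]$ and set
$$\Phi(t,\theta)=\theta\,\mathbb E\Big[(b+cX)\log\frac{b+cX}{s}\Big]+\frac{bF}2+\frac12\sum_{i=1}^2\log\frac{1+tV_i}{1+(t+F)V_i}.\tag{2}$$

**Theorem 2.** Under the same assumptions, let $P^0$ be the law of $m$ independent Poisson counts of mean $\eta sk/m$. For Haar $U$ and $\mathbf n\sim P_U$,
$$k^{-1}\log\big(P_U(\mathbf n)/P^0(\mathbf n)\big)\to\Phi(0,\eta)\quad\text{in probability}.$$
The limit is positive if and only if $\eta\cosh2r>1$.

Above the threshold, the output therefore lies in a set of exponentially small $P^0$ probability. Rejection sampling from uniform proposals, as in [10], cannot reach that set in polynomial time.

*Proof mechanism.* We reveal a heterodyne record of part of the lost light and then generate photons one at a time. Related uses of random displacements and of sequential clicks appear in [11] and [7]. The exact click rate depends only on the conditional mean $\mu$ and covariance $\Sigma$ of the auxiliary field. Although $|\mu|^2\asymp k$, total variation accuracy requires computing $\mu$ with error $o(1)$.

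Removing one photon gives exact equations of Thouless–Anderson–Palmer type [12]. The auxiliary field has no probability law, but its cumulants are determined by the unrevealed heterodyne record, which does. Stochastic localization [13] then controls the error terms. A planting argument shows that the equations are well conditioned near the true solution.

Sampling through such equations was developed for spin glasses in [14]. The idea of correcting them to reach total variation accuracy is from [15]. Their local stability and planting arguments are studied in [15–17]. Those works concern positive Gibbs measures, whereas our weights are signed and our linearization is indefinite.

Thus lack of anticoncentration does not protect dilute Haar random GBS against constant loss. Three questions remain open: a prescribed inverse polynomial error, the range $m<k^3$, and vanishing loss. Theorem 1 does not supersede [10] where that work applies, and it makes no claim about a particular finite experiment.

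## End Matter

**Appendix A: Auxiliary field and click process.** Identify $\mathbb C^k$ with $\mathbb R^{2k}$. A complex row $A$ becomes a real $2\times2k$ matrix, and $\mathsf T$ denotes the real transpose. Let $E_1,E_2$ project onto real and imaginary parts. A pair such as $V$ also denotes the operator $V_1E_1+V_2E_2$.

For independent standard real Gaussian vectors $g_1,g_2$, define
$$\mathbb Sf=\mathbb Ef\big(\sqrt{V_1}\,g_1,\ \mathrm i\sqrt{|V_2|}\,g_2\big),$$
with $f$ continued analytically from $\mathbb R^{2k}$. This is the normally ordered expectation in the input state, and a form of the auxiliary field of [4]. The photon counting formula [18] is
$$P_U(\mathbf n)=\mathbb S\Big[e^{-\eta|\beta|^2}\prod_i\frac{(\eta|(U\beta)_i|^2)^{n_i}}{n_i!}\Big].$$

For a matrix $G$ with rows $A_1,\dots,A_N$, put
$$Z=\mathbb S\Big[e^{y\cdot\beta-(t/2+\theta)|\beta|^2}\prod_j|A_j\beta|^2\Big],\qquad \mu=\nabla\log Z,\qquad\Sigma=\nabla^2\log Z .$$
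Here and below $\nabla=\nabla_y$. Adding a row $A$ multiplies $Z$ by
$$W(A)=|A\mu|^2+\operatorname{tr}A\Sigma A^{\mathsf T}.\tag{3}$$

The exponential factor turns $\mathbb S$ into a positive multiple of the signed Gaussian with covariance $\Gamma=(V^{-1}+t+2\theta)^{-1}$ and mean $\Gamma y$. If $t+2\theta\le2$, then $\Gamma_1\ge-\Gamma_2>0$. For a holomorphic polynomial $f$, the signed average of $|f|^2$ is therefore
$$\mathbb E_{g_1}\Big|\mathbb E_{g_2}f\big(\Gamma y+\sqrt{\Gamma_1+\Gamma_2}\,g_1+\sqrt{2|\Gamma_2|}\,g_2\big)\Big|^2 .$$
Hence $Z\ge0$, with strict inequality if $t+2\theta<2$ and no row vanishes. The choice $f=(A\beta-A\mu)\prod_jA_j\beta$ gives $\operatorname{tr}A\Sigma A^{\mathsf T}\ge0$.

Let $\mathsf p$ be a law on rows with $\mathbb E_AA^{\mathsf T}A=I/k$. Fix $\eta'\in(\eta,1)$ and set $T=2(1-\eta')$. Start with a Brownian motion $(y_t)_{t\le T}$ and an independent Poisson process $(G_\theta)_{\theta\le\eta'}$ of rows with rate $k\mathsf p$. The quantity $e^{k\theta}Z$ is a nonnegative martingale of mean one in each parameter. Using it as a density defines a law $\mathbb P$.

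Under $\mathbb P$, we have $y_t\sim N(0,t+t^2V)$. Given $y_t$, rows arrive at rate $kW(A)\mathsf p(dA)$. The Mecke formula for Poisson processes gives
$$\mathbb E\sum_jf(A_j,G\setminus A_j)=\theta k\,\mathbb E\,\mathbb E_A[W(A)f(A,G)],\tag{4}$$
where $f$ may also depend on $y_t$ and on the arrival times. If $\mathsf p$ is uniform on the rows of $\sqrt{m/k}\,U$, the counts at $\theta=\eta$ have law $P_U$.

**Appendix B: The sampler.** The unknowns are $z=(\mu,H,\sqrt k\sigma)\in\mathbb C^k\times\mathbb C^N\times\mathbb R^2$. The sources $\zeta_j=(\xi_{ji},\chi_{ji})_{i=1,2}$ consist of symmetric $2\times2$ matrices and vectors in $\mathbb R^2$. Set
$$B_{ji}=\tfrac12\sigma_iI+\xi_{ji},\qquad B_j=B_{j1}+B_{j2},\qquad W_j=|H_j|^2+\operatorname{tr}B_j,$$
$$\psi_j=2H_j/W_j,\qquad D_j=\partial\psi_j/\partial H_j=2I/W_j-\psi_j\psi_j^{\mathsf T}.$$
Define
$$R(z;\zeta)=\begin{pmatrix}\Gamma^{-1}\mu-y-G^{\mathsf T}\psi\\[2pt] \big(H_j+B_j\psi_j+(\chi_{j1}+\chi_{j2})/W_j-A_j\mu\big)_j\\[2pt] \sqrt k\,\big(\sigma_i/\Gamma_i-1-\frac1k\sum_j[\operatorname{tr}D_jB_{ji}-\psi_j\cdot\chi_{ji}/W_j]\big)_i\end{pmatrix}.\tag{5}$$
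Also put $J(z)=\partial_zR(z;0)$ and
$$\Xi_i(A,M)=\operatorname{sym}(AME_iA^{\mathsf T})-\frac{\operatorname{tr}(ME_i)}{2k}I .$$

A *descent* consists of $k$ gradient steps on $|R|^2/2$ with step size $k^{-2/3}$. Fix a grid in $[0,\eta]$ whose spacing is a small constant depending on $r,\eta$. Draw $t$ uniformly from $\mathcal I=[T/3,2T/3]$, and draw $y\sim N(0,t+t^2V)$. Given the timed rows $G$ at time $\theta$, compute rates as follows.

1. Start at time zero from $\mu=\Gamma y$, $\sigma=\Gamma$. Visit the grid times below $\theta$ and then $\theta$ itself. At each visit, initialize new rows by $H_j=A_j\mu$ and run a descent with $\zeta=0$. Let $\hat\Sigma(G)$ be the upper left $2k\times2k$ block of $J^{-1}$ at the last point.
2. Repeat step 1 with each row deleted. Define $\hat\zeta$ by $\hat\xi_{ji}=\Xi_i(A_j,\hat\Sigma(G\setminus A_j))$ and $\hat\chi=0$.
3. From the last point of step 1, run a descent with sources $\hat\zeta$. This gives $\hat\mu$ and $\hat b=\hat\sigma_1+\hat\sigma_2$.
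4. Add a multiple of $I$ to $\hat\Sigma$ so that its trace becomes $k\hat b$. Insert this matrix and $\hat\mu$ into (3), and call the positive part $\hat W$.

For a large constant $L$, any result that is undefined or violates $\|\hat\Sigma\|_{\rm op}\le L$, $|\hat\mu|^2\le Lk$ or $|\hat b|\le L$ is replaced by zero.

Generate rows of $\sqrt{m/k}\,U$ at rate $k\hat W\mathsf p$ until time $\eta$, and output the counts. The total rate is $O(k)$, so Poisson thinning needs $O(k)$ candidate times. Capping their number costs an exponentially small error. Each candidate takes $O(k^4+mk^2)$ operations.

## Supplemental Material

### S1. Scope and conventions

In Sections S1–S6, rows are Gaussian: $\mathsf p=CN(0,I/k)$. The parameter $t$ ranges over a compact subinterval of $(0,T)$. A *line* is a segment on which only $t$ or only $\theta$ varies. We write $|\cdot|$ for the Euclidean norm of any tensor and $\|\cdot\|$ for the operator norm. Constants do not depend on $k$, and w.h.p. means with probability tending to one.

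An event is *negligible* if its probability is $O(k^{-p})$ for every $p$, uniformly in $(t,\theta)$. We discard such events, since the quantities finally estimated have polynomially bounded moments. By (4), an event negligible for $G$ and an independent row $A$ is also negligible for all pairs $(G\setminus A_j,A_j)$ simultaneously. The generating function of the photon number shows that $N>Ck$ is negligible.

Let $\mathcal F$ be the history up to $(t,\theta)$, and put $\gamma=(y_T-y_t)/(T-t)$. Its conditional cumulant generating function at $x$ is
$$\log Z(y+x)-\log Z(y)+\frac{|x|^2}{2(T-t)} .$$
Thus its conditional mean is $\mu$, its conditional covariance is $\Sigma+I/(T-t)$, and its higher cumulants are $\kappa_p=\nabla^p\log Z$. Unconditionally, $(\gamma,y)$ is Gaussian, with $\operatorname{Cov}\gamma=V+I/(T-t)$ and $\mathbb E\gamma y^{\mathsf T}=tV$.

Let $k\sigma_{il}$ be the trace of block $(i,l)$ of $\Sigma$. Write $\sigma_i=\sigma_{ii}$, $b=\sigma_1+\sigma_2$ and $c=|\mu|^2/k$. Stars will distinguish the deterministic values in (1). Gaussian concentration gives, outside a negligible event and up to $o(1)$,
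$$\frac{\mu_i\cdot\mu_l}k+\sigma_{il}=\delta_{il}V_i,\qquad\frac{\mu_i\cdot y_l}k=\delta_{il}tV_i,\qquad\frac{y_i\cdot y_l}k=\delta_{il}(t+t^2V_i).\tag{S1}$$

Define
$$u=\frac{|\Sigma|^2}{k^2},\qquad\Theta=\Big(\frac{\kappa_3}{k^{3/2}},\frac{(\nabla\sigma_{il})_{il}}{\sqrt k}\Big),\qquad v=|\Theta|^2,\qquad v'=\frac{|\nabla\Theta|^2}k .$$
These quantities, as well as $c$ and $\sigma_{il}$, are controlled by conditional moments of $|\gamma|/\sqrt k$. They have bounded moments and are bounded outside a negligible event.

For conditionally independent centered copies $\gamma',\gamma''$ of $\gamma$,
$$|\kappa_3|^2=\mathbb E[(\gamma'\cdot\gamma'')^3\mid\mathcal F],\qquad k^2|\nabla\sigma_{il}|^2=\mathbb E[(\gamma'\cdot\gamma'')(\gamma'_i\cdot\gamma'_l)(\gamma''_i\cdot\gamma''_l)\mid\mathcal F].$$
Cauchy–Schwarz gives $v\le C(u+1/k)^{1/2}$.

At fixed $\theta$, we have $dy=\mu\,dt+d\mathcal B$ for a Brownian motion $\mathcal B$, and $\partial_tZ=-\frac12\operatorname{tr}\nabla^2Z$. Itô's formula yields
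$$d\mu=\Sigma\,d\mathcal B,\qquad d\Sigma=\kappa_3\,d\mathcal B-\Sigma^2dt,\qquad d\kappa_3=\kappa_4\,d\mathcal B-3\operatorname{sym}(\Sigma\kappa_3)\,dt.\tag{S2}$$
On every line, $\mu$ and $\Sigma+\mu\mu^{\mathsf T}$ are martingales. Let $[\mu]$ be the matrix quadratic variation. The Burkholder–Davis–Gundy inequality and (S2) give
$$\mathbb E(\operatorname{tr}[\mu]/k)^2\le C,\qquad\operatorname{tr}[\mu]/k=k\!\int\! u\,dt\ \text{ when only $t$ varies}.\tag{S3}$$

**Lemma 1.** There is $b_0>0$ such that, for an independent Gaussian row $A$, the event $\operatorname{tr}A\Sigma A^{\mathsf T}<b_0$ is negligible.

*Proof.* By (S1), $\sigma_2\le V_2/2<0$. Since $\Sigma\succeq-CI$, a fixed positive fraction of the eigenvalues of $\Sigma$ lie below $V_2/4$. Hence $|A\Sigma|^2$ exceeds a positive constant outside a negligible event.

Choose $t'<T$ a fixed distance above $t$. Equation (S2) and the positivity in Appendix A give
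$$\operatorname{tr}A\Sigma_tA^{\mathsf T}\ge\mathbb E\Big[\int_t^{t'}|A\Sigma_q|^2dq\ \Big|\ \mathcal F,A\Big].$$
Apply Markov's inequality to the conditional expected time spent in the exceptional event. ∎

Averaging over $A$ and decreasing $b_0$, we may also assume $b\ge b_0$.

### S2. Exact cavity identities

A superscript $j$ means that row $j$ is deleted. Put
$$H_j=A_j\mu^j,\quad B_{ji}=\operatorname{sym}(A_j\Sigma^jE_iA_j^{\mathsf T}),\quad\tau_j=\nabla\operatorname{tr}B_j,\quad\chi_{ji}=A_jE_i\tau_j .$$
Together with the true $\mu$ and $\sigma$, these define $z^{\rm ex}$ and $\zeta^{\rm ex}$. In particular,
$$\xi_{ji}=\Xi_i(A_j,\Sigma^j)+\tfrac12(\sigma_i^j-\sigma_i)I,\qquad W_j=Z/Z^j .$$
Gaussian integration by parts and differentiation of $\log W_j$ give
$$\Gamma^{-1}\mu=y+G^{\mathsf T}\psi,\qquad\mu-\mu^j=\Sigma^jA_j^{\mathsf T}\psi_j+\tau_j/W_j.\tag{S4}$$
Differentiating the first identity gives
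$$\Gamma^{-1}\Sigma=I+\sum_jA_j^{\mathsf T}\big(D_jA_j\Sigma^j-\psi_j\tau_j^{\mathsf T}/W_j\big).\tag{S5}$$
Multiply the second identity in (S4) by $A_j$, and take the trace of (S5) against $E_i$. The result is
$$\boxed{R(z^{\rm ex};\zeta^{\rm ex})=0.}\tag{S6}$$

By Lemma 1, $\operatorname{tr}B_j\ge b_0$ for all $j$. On the region $\operatorname{tr}B_j\ge b_0/2$, the functions $\psi_j,D_j,1/W_j$ and their derivatives are bounded. Thus, if $\|G\|\le C$ and $\max_j|\zeta_j|$ is small,
$$|R(z^{\rm ex};\zeta)|\le C|\zeta-\zeta^{\rm ex}|.\tag{S7}$$

Define $B_i,\tau,\chi_i$ in the same way for an independent Gaussian row $A$. Wick's formula and the equivalence of moments of Gaussian polynomials give, in every fixed $L^p(\mathsf p)$ norm,
$$|\Xi_i(A,\Sigma)|^2+\frac{|A\Sigma|^2}k\lesssim u,\qquad|\chi_i|^2+\frac{|\nabla B_i|^2}k\lesssim v,\qquad\frac{|\nabla\chi_i|^2}k\lesssim v'.\tag{S8}$$
The internal Wick contractions of $\kappa_3$ are the vectors $k\nabla\sigma_{il}$, which is why $\Theta$ contains them. Likewise $W\lesssim1$, and $|\Xi_i(A,M)|\lesssim|M|/k$ for any fixed $M$. Formula (4) converts these bounds into bounds on sums over $j$.

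### S3. The scalar fixed point and the law of large numbers

For a solution of (1), write
$$\nu=\frac b{b+cX},\qquad n_p=\mathbb E\nu^p,\qquad x=n_1-n_2,\qquad S=\sigma_1^2+\sigma_2^2 .$$
Integration by parts in $X$ gives
$$\mathbb E[X\nu]=\tfrac bc(1-n_1)=n_2,\qquad\mathbb E[X\nu^2]=\tfrac bcx=2n_3-n_2.\tag{S9}$$

**Lemma 2.** For $t>0$, the solution of (1) is unique and smooth in $(t,\theta)$. It satisfies $b,c>0$, $\sigma_1>-\sigma_2>0$, and
$$\lambda:=\frac{2\theta Ssx}{bc}=\frac{2\theta S}b(n_1-2n_2+2n_3)<1 .$$

*Proof.* Put $K=\coth r$ and $\alpha=1-(t+F)/2\in(0,1)$. Then
$$\sigma_{1,2}=\frac1{2(\pm K-\alpha)},\qquad b=\frac\alpha{K^2-\alpha^2},\qquad\frac cb=\frac{(1-\alpha)(K^2+\alpha)}{(K^2-1)\alpha}.$$
Equation (1) becomes $\alpha=1-t/2-\theta+\theta\,\mathbb E\nu$. Its right side maps $[1-t/2-\theta,\,1-t/2]$ into itself, with derivative
$$\lambda=\theta x\Big(\frac1{\alpha(1-\alpha)}-\frac1{K^2+\alpha}\Big).$$

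At a fixed point, $\alpha$ is the mean of a variable equal to $1$, $0$ or $\nu$ with probabilities $1-t/2-\theta$, $t/2$ and $\theta$. Concavity gives $\alpha(1-\alpha)\ge\theta x$. Every fixed point therefore has $\lambda<1$, which proves uniqueness and smoothness. The second expression for $\lambda$ follows from (S9). ∎

Let $\mathbb P_0$ keep the law of $y_t$ but make $G$ an independent Poisson process of rate $ks\,\mathsf p$.

**Lemma 3.**

(a) At every $(t,\theta)$, in probability, $u\to0$, $|\zeta^{\rm ex}|^2/k\to0$ and $\sigma_{il}\to\delta_{il}\sigma_i^*$. For continuous $f$ of quadratic growth,
$$k^{-1}\sum_jf(H_j)\to\theta\,\mathbb E[(b^*+|H|^2)f(H)],\qquad H\sim CN(0,c^*).$$

(b) On every line, the suprema of $u$ and $|\sigma_{il}-\delta_{il}\sigma_i^*|$ tend to zero in every $L^p$. On a line of length $\ell$, the squared diameter of the path of $\mu/\sqrt k$ is at most $C\ell+o(1)$ w.h.p.

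(c) On the history up to $(t,\theta)$, $k^{-1}\log(d\mathbb P/d\mathbb P_0)\to\Phi(t,\theta)$ in probability. Moreover, $\|G_{\eta'}\|\le C$ w.h.p.

*Proof.* Fix $\theta$. First take any convergent sequence $t_k$ along which $\mathbb Eu\to0$. Then $\mathbb Ev\to0$. By (S4), (S8) and (S1), the averages over $j$ of $|\mu-\mu^j|^2/k$, $|\sigma-\sigma^j|^2$ and $|\zeta_j^{\rm ex}|^2$ tend to zero.

For bounded Lipschitz $f$, put
$$\mathcal D(G)=k^{-1}\sum_jf(H_j,b^j)-\theta\,\mathbb E_A[Wf(A\mu,b)].$$
The subtracted term equals $\theta\,\mathbb E[(b+|H|^2)f(H,b)]+O(\sqrt u)$, where $H\sim CN(0,c)$. By (4),
$$\mathbb E\mathcal D^2=\theta\,\mathbb E\,\mathbb E_A\big[Wf(A\mu,b)\,(\mathcal D(G\cup A)-\mathcal D(G))\big].$$
Apply (4) again to the sum inside the difference. The weight $Z(G\cup A\cup A')/Z(G)$ is symmetric in the two added rows, so
$$\mathbb E\mathcal D^2\le\frac Ck+C\,\mathbb E\sqrt u+\frac Ck\,\mathbb E\sum_j\Big(\frac{|\mu-\mu^j|}{\sqrt k}+|b-b^j|\Big)\to0 .$$

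Take $f=2b/(b+|H|^2)^2$ on $b\ge b_0$. The last component of (S6) gives
$$\sigma_i\Big(\Gamma_i^{-1}-2\theta\,\mathbb E_X\frac b{b+cX}\Big)\to1 .$$
Since $b+c\to s$, Lemma 2 identifies every limit point. The trace of (S5) against an off diagonal identity block similarly gives $\sigma_{12}/\sigma_1^*\to0$. The bound $\mathbb E\sum_j|H_j|^4\le Ck$ extends the convergence to quadratic growth. This proves (a) along such sequences.

By (S3), there are such sequences $t_k^-\le t\le t_k^+$ within any fixed distance $\varepsilon$ of a given $t$. The martingale property gives
$$\Sigma_t=\mathbb E[\Sigma_{t^+}\mid\mathcal F]+\operatorname{Cov}(\mu_{t^+}\mid\mathcal F).\tag{S10}$$
Therefore $\mathbb E|\Sigma_t|\le o(k)+\mathbb E|\mu_{t^+}|^2-\mathbb E|\mu_{t^-}|^2\le C\varepsilon k+o(k)$. Hence $\mathbb Eu\to0$ everywhere, and (a) follows.

For (b), label the ends of a line $0$ and $1$. By (S10), which holds in either parameter, and by (a), $\mu_0\cdot(\mu_1-\mu_0)/k\to0$ in $L^2$. Consequently
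$$k^{-1}|\mu_1-\mu_0|^2+k^{-1}|\Sigma_1|+\sum_{i,l}|\sigma_{il}-\delta_{il}\sigma^*_i|\Big|_1$$
converges in $L^2$ to the increment of $c^*$, which is $O(\ell)$. By Doob's inequality, its conditional expectations converge uniformly along the line to the same constant. By Jensen's inequality and (S10), they control the displacement of $\mu$, the norm of $\Sigma/k$ and the deviation of $\sigma$ at intermediate points. Subdividing the line proves (b).

For (c), the log likelihood is the sum of $\log(W/s)$ over arrivals, minus $k\int(b+c-s)\,d\theta$. Its martingale part has variance $O(k)$. After division by $k$, it therefore converges to
$$\int_0^\theta\mathbb E\Big[(b^*+c^*X)\log\frac{b^*+c^*X}s\Big]d\theta'.\tag{S11}$$
Differentiating (2) and using $\theta\,\mathbb E[(X-1)\log(b^*+c^*X)]=F/2$ identifies this integral with $\Phi$. The bound on $\|G\|$ follows by change of measure from its Gaussian tail. ∎

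### S4. Vanishing of the cavity errors

Put
$$\mathcal E(t,\theta)=\frac1k+\mathbb E\Big[k(u^2+v+v')+\sum_j|\sigma-\sigma^j|^2\Big].$$

**Lemma 4.** We have $\int_{\mathcal I}\int_0^\eta\mathcal E\,d\theta\,dt\to0$.

*Proof.* On a line, let $M$ be $\Sigma/k$ or $\sigma_{il}-\delta_{il}\sigma_i^*$. Since $\Sigma+[\mu]$ is a martingale, Itô's formula for $|M|^2$ bounds the expected quadratic variation of $M$ by
$$\mathbb E\sup|M|^2+C\,\mathbb E\big[\sup|M|\,(1+\operatorname{tr}[\mu]/k)\big].$$
This tends to zero by Lemma 3(b) and (S3).

In the $t$ direction, we obtain $k\int\mathbb Ev\,dt\to0$. In the $\theta$ direction, (4) gives $\int\mathbb E\sum_j|\sigma-\sigma^j|^2d\theta\to0$. Also,
$$k\int\mathbb Eu^2dt\le\mathbb E[\sup u\cdot\operatorname{tr}[\mu]/k]\to0 .$$

By (S2), the drift of $\Theta$ has norm at most $C|\Sigma||\Theta|$. Itô's formula for $v$ gives $k\int\mathbb Ev'\,dt\le o(1)+Ck\int\mathbb Ev\,dt\to0$. All these line integrals are uniformly bounded, so dominated convergence applies in the other parameter. ∎

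By (4) and (S8),
$$\mathbb E\sum_j|\zeta_j^{\rm ex}|^4+\mathbb E\sum_{j,i}\Big(|\xi_{ji}-\Xi_i(A_j,\Sigma^j)|^2+|\chi_{ji}|^2\Big)\le C\mathcal E.\tag{S12}$$
On $\{\|G\|\le C\}$, differentiating (S6) in $y$ gives
$$\big|J(z^{\rm ex})\nabla z^{\rm ex}-(I,0,0)^{\mathsf T}\big|^2\le C\sum_j\Big[|\zeta_j|^2\big(|A_j\Sigma^j|^2+|\nabla\sigma|^2\big)+(1+|\zeta_j|^2)|\nabla\zeta_j|^2\Big],\tag{S13}$$
where $\zeta=\zeta^{\rm ex}$. The right side has expectation at most $Ck\mathcal E$. To see this, use (S8), (S12), and the inequality $|\zeta_j|^2q\le k|\zeta_j|^4+q^2/k$ with $q=|A_j\Sigma^j|^2+|\nabla\sigma|^2$.

### S5. Local stability

Let $\mathcal N_\rho$ consist of all $z$ with $|R(z;0)|\le\rho\sqrt k$ whose components $(\mu,\sqrt k\sigma)$ are within $\rho\sqrt k$ of the true ones.

**Proposition 5.** There are $\rho,L>0$ with the following property. On every line in $\mathcal I\times[0,\eta]$, w.h.p. and at all points simultaneously,
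$$|z-z'|\le L|R(z;\zeta)-R(z';\zeta)|,\qquad\|\partial_zR(z;\zeta)^{-1}\|\le L$$
for all $z,z'\in\mathcal N_\rho$ and all sources with $\max_j|\zeta_j|\le k^{-1/4}$.

We first prove a Gaussian statement. Fix $(t,\theta)$, drop the stars, and put $d=2\theta-F=2\theta n_1$. Then $\Gamma^{-1}=\sigma^{-1}+d$.

Call $(\mu,H)$ *typical* if $N/k$, the inner products in (S1), and the empirical law of the $H_j$ are within $\sqrt\varepsilon$ of their limits. For the empirical law we use quadratic Wasserstein distance. Evaluate (5) at the deterministic $\sigma$ and at $\zeta=0$. Its first two components are
$$R_0=(w-G^{\mathsf T}\psi,\ h-G\mu),\qquad w=\Gamma^{-1}\mu-y,\qquad h=H+b\psi/2 .$$
Let $J_0$ be the Jacobian of $R_0$ in $(\mu,H)$, and put $\Delta=\det(J_0^{\mathsf T}J_0+\sqrt\varepsilon I)^{1/2}$.

Now append at most $C\delta k$ extra rows, on which $\psi$, $D$ and their derivatives are set to zero. An *admissible* operator is obtained from the full Jacobian $J$ by replacing $D$, in the first two components, by a symmetric block diagonal $D'$ with
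$$\|D'\|\le2/b,\qquad|D'-D|\le\rho\sqrt k .$$
Call $(\mu,H)$ *$\rho$-bad* if some admissible operator has a singular value below $2/L$.

**Lemma 6.** There are $L,c_1>0$ such that the following holds for all sufficiently small $\rho,\delta,\varepsilon$ and large $k$. Fix a typical pair. Let all rows be Gaussian, and condition the original rows on a value of $R_0$ of norm at most $C\varepsilon\sqrt k$. Then
$$\mathbb E\big[\Delta\,;\ \rho\text{-bad},\ \|G\|\le C\big]\le\exp\big(k(bd-\log|\sigma_1\sigma_2|-c_1)\big).$$

We use the following consequence of Theorems 2.1 and 2.8 of Bandeira, Boedihardjo and van Handel [19]. Let $M$ be a self adjoint Gaussian matrix of dimension $O(k)$ with arbitrary mean. Suppose that $\|\mathbb E(M-\mathbb EM)^2\|=O(1)$ and that the covariance of its entries has norm $O(1/k)$. Form $M_{\rm free}$ by replacing its independent Gaussian coordinates with free semicircular variables. Then:

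- The spectrum of $M$ lies within any fixed distance of that of $M_{\rm free}$, except with probability $e^{-\Omega(k)}$.
- At each fixed nonreal point, the expected resolvent of $M$ differs in norm by $O(1/k)$ from the vacuum expectation of the free resolvent.

We apply these facts to Hermitian dilations.

*Proof of Lemma 6.* Fix $D'$ for now.

*Step 1: The unconditioned matrix.* For an unconditioned Gaussian $\tilde G$, consider the linear system
$$\Gamma^{-1}p-\tilde G^{\mathsf T}q=f_1,\qquad\dot H+\tfrac b2q-\tilde Gp=f_2,\qquad q-D'\dot H=f_3.\tag{S14}$$
On the full Fock space, the free version of $\tilde G$ is $\mathsf L+\mathsf R^*$, and that of $\tilde G^{\mathsf T}$ is $\mathsf L^*+\mathsf R$. Here $\mathsf L,\mathsf R$ are matrix valued creation operators. For a symmetric $M$ of the appropriate size, each of $\mathsf L^*M\mathsf L$ and $\mathsf R^*M\mathsf R$ equals $(\operatorname{tr}M/2k)I$.

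Typicality makes $\operatorname{tr}D'/2k$ close to $d$. At a small cost in norm, replace $\Gamma^{-1}$ by $\sigma^{-1}+\operatorname{tr}D'/2k$. After eliminating $q$, the free operator factors:
$$\begin{pmatrix}\Gamma^{-1}&-(\mathsf L^*+\mathsf R)D'\\-(\mathsf L+\mathsf R^*)&I+\frac b2D'\end{pmatrix}=\begin{pmatrix}I&-\mathsf L^*D'\\-\mathsf R^*\sigma&I\end{pmatrix}\begin{pmatrix}\sigma^{-1}&-\mathsf RD'\\-\mathsf L&I\end{pmatrix}.\tag{S15}$$
The eigenvalues of $bD_j/2$ are $\nu_j$ and $\nu_j(2\nu_j-1)$, where $\nu_j=b/W_j$. It follows that
$$\|\sigma\mathsf RD'\mathsf L\|^2=\frac S2\cdot\frac{\operatorname{tr}D'^2}{2k}$$
is close to $\lambda<1$. Both factors therefore have bounded inverses.

For sources in the vacuum sector, the free solution of (S14) satisfies $p=\sigma(f_1+\mathsf Rq)$ and $\dot H=f_2+\mathsf Lp$. Its vacuum component is
$$(p,\dot H,q)=(\sigma f_1,\ f_2,\ D'f_2+f_3).\tag{S16}$$
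Apply [19] at a small imaginary point, together with Gaussian concentration of resolvent entries. Except with probability $e^{-\Omega(k)}$, the system (S14) has a bounded inverse. Moreover, any fixed number of matrix elements of that inverse between deterministic unit vectors agree with (S16) to any prescribed accuracy. When $\theta=0$ there is no conditioning, and this replaces Steps 2 and 3.

*Step 2: The finite rank correction.* Conditioning fixes $G\mu$ and $G^{\mathsf T}\psi$. Condition also on the products of the extra rows with $\mu$. For small $\delta$, their norm is a small multiple of $\sqrt k$, except with probability $e^{-\Omega(k)}$. The compression of $G$ to the complex orthogonal complements of $\mu$ and $\psi$ remains Gaussian.

Suppose that $\dot z$ has norm $\sqrt k$ and is nearly annihilated by the admissible operator. Write
$$\dot b=bg,\qquad\dot\psi=D'\dot H+\dot b\,\partial_b\psi,\qquad\dot\mu=a\mu+p,\qquad\dot\psi=e\psi+q,$$
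with $a,e\in\mathbb C$, $p\perp\mu$ and $q\perp\psi$. Up to small errors and bounded multiples of $\psi$ and $\mu$ respectively,
$$G\dot\mu=\tilde Gp+ah,\qquad G^{\mathsf T}\dot\psi=\tilde G^{\mathsf T}q+ew .$$
Thus $(p,\dot H,q)$ nearly solves (S14), with sources in a deterministic space of bounded dimension. By (S16), in pairings with fixed vectors we may substitute
$$\dot\mu=\sigma(eY+e'\mu),\qquad\dot H=(a+a'\nu)H,\qquad\dot\psi=\varphi\psi .$$
Here $a',e'$ are bounded complex scalars, and
$$Y=\sigma^{-1}\mu-y,\qquad\varphi=a+a'\nu-2(1-\nu)\operatorname{Re}(a+a'\nu)-g\nu .$$

Typicality gives $\mu_i\cdot Y_i/k\approx FV_i$, $|Y_i|^2/k\approx F+F^2V_i$ and $|\psi|^2/k\approx2F$. Products between different quadratures are small. Define two real linear maps of $\mathbb C$:

- $\mathsf S$ multiplies real parts by $S$ and imaginary parts by $2\sigma_1\sigma_2$.
- $\mathsf V$ multiplies real parts by $\sigma_1V_1+\sigma_2V_2$ and imaginary parts by $\sigma_2V_1+\sigma_1V_2$.

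Use, in order, the definitions of $a$ and $e$, the first linearized equation paired with $\mu$, the second paired with $\psi$, and the third. Up to small errors,
$$\begin{aligned}ca&=\mathsf V(Fe+e')-\mathsf Se',\\ Fe&=2\theta\,\mathbb E[(1-\nu)\varphi],\\ Fe+e'+da&=2\theta\,\mathbb E[X\varphi],\\ b(a'+g)&=\mathsf Se',\\ bg&=2\theta S\,\mathbb E\big[g(\nu-2\nu^2)-4\nu(1-\nu)\operatorname{Re}(a+a'\nu)\big],\end{aligned}\tag{S17}$$
and $\dot\sigma_i=\sigma_i^2bg/S$. Step 3 shows that (S17) has only the zero solution. All the scalars are therefore small, and so are the sources in (S14). Step 1 then makes $|\dot z|/\sqrt k$ small, a contradiction.

*Step 3: Nondegeneracy.* Real and imaginary parts decouple. For imaginary parts, (S9) gives
$$e'=2\theta(2n_2-n_1)a',\qquad ba'=2\sigma_1\sigma_2e' .$$
Since $|2\nu-1|\le1-2\nu+2\nu^2$ and $2|\sigma_1\sigma_2|\le S$, we get $|a'|\le\lambda|a'|$. Hence $a'=e'=0$ and $e=a$. The first equation then forces $a=0$, because $\sigma_2V_1+\sigma_1V_2<0$.

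For real parts, the second and third equations give
$$e'=2\theta\big[-4xa+(n_1-6n_2+6n_3)a'+(n_1-2n_2)g\big].$$
Subtracting the fifth equation from the fourth yields $a'=\lambda a'$, so $a'=0$. Put
$$\phi=b/s,\qquad\omega=(1-n_1)/x\ge1,\qquad\Pi=(\sigma_1V_1+\sigma_2V_2)/S .$$
The first and fifth equations become
$$\begin{pmatrix}1+\Pi\lambda\phi(\omega+2)&1+\Pi\lambda\phi\omega\\4\lambda\phi&1-\lambda+\lambda\phi(1+\omega)\end{pmatrix}\binom{ca}{bg}=0 .$$
The determinant is
$$1-\lambda+\lambda\phi(\omega-3)+\Pi\lambda\phi\big[(1-\lambda)(\omega+2)+\lambda\phi(\omega^2-\omega+2)\big].$$

We have $\Pi\ge1$, since $S(\Pi-1)=(t+F)(V_1\sigma_1^2+V_2\sigma_2^2)\ge0$. By (S9) and Cauchy–Schwarz,
$$(\omega-1)x=\frac{2c}b\,\mathbb E[\nu^2(1-\nu)]\ge\frac{2cx}{b\omega}.$$
Hence $\phi(\omega^2-\omega+2)\ge2$, and the bracket in the determinant is at least $2$. The determinant is at least $1-\lambda>0$. All the unknowns vanish.

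*Step 4: Union bound and determinant.* The failure exponent obtained so far does not decrease when $\rho,\delta,\varepsilon$ are reduced. Round the entries of $D'-D$ to a small constant mesh. Only $O(\rho^2k)$ rounded entries are nonzero, so there are $e^{o_\rho(1)k}$ possibilities. For small $\rho$, the probability of being bad is therefore at most $e^{-2c_1k}$.

To evaluate $\Delta$, take $D'=D$ and scale $\mathsf L,\mathsf R$ by $q\in[0,1]$ on the right of (S15). The resulting operator $J_q$ is invertible, and its inverse has vacuum expectation $\operatorname{diag}(\sigma,I)$. If $O_q$ is its block diagonal part, then $qJ_q'=J_q-O_q+qO_q'$. Taking the matrix trace and the vacuum expectation gives
$$\frac d{dq}\operatorname{Tr}\log|J_q|=\operatorname{Re}\operatorname{Tr}J_q^{-1}J_q'=q\,b\operatorname{tr}D .$$
The free log determinant is thus $k(bd-\log|\sigma_1\sigma_2|+o_\varepsilon(1))$.

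By [19], the unconditioned mean of $\log\Delta$ has the same form. As a function of standard Gaussian coordinates, $\log\Delta$ is $O_\varepsilon(1)$-Lipschitz. Deviations of order $k$ therefore have probability $e^{-\Omega(k^2)}$. Conditioning is a bounded rank change and alters $\log\Delta$ by $o(k)$. Since $\Delta\le e^{Ck}$ when $\|G\|\le C$, the lemma follows. ∎

*Proof of Proposition 5.* Take the extra rows to be those arriving between $\theta$ and $\theta+\delta$. We claim that the true pair $(\mu,H)$ is w.h.p. not $(\rho/2)$-bad. For $\theta=0$ this follows from Lemma 6 and Lemma 3(c), since the change of measure costs only $e^{C\delta k}$.

For $\theta>0$, let $p_\varepsilon$ be the $N(0,\varepsilon^2I)$ density, and define
$$\mathcal K=\int p_\varepsilon(R_0)\,\Delta\,\mathbf 1\{\text{typical},\ \rho\text{-bad},\ |R_0|\le C\varepsilon\sqrt k,\ \|G\|\le C\}\,d\mu\,dH .$$

Suppose the true pair is $(\rho/2)$-bad. Its residual is $o(\sqrt k)$ w.h.p., by (S7) and Lemma 3. Perturb it by $\varepsilon(J_0^{\mathsf T}J_0+\sqrt\varepsilon)^{-1/2}\mathbf g$, with $\mathbf g$ standard Gaussian. With probability at least $1/2$, the following hold:

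- The displacement is $O(\varepsilon^{3/4}\sqrt k)$.
- The new residual is at most $\varepsilon|\mathbf g|+O(\varepsilon^{3/2}\sqrt k)$, and $|\mathbf g|=O(\sqrt k)$.
- The change in $\log\Delta$ is $O(\sqrt\varepsilon k)$.

The perturbed pair then satisfies the indicator. Its density is $p_\varepsilon(\varepsilon\mathbf g)$ times the original value of $\Delta$. Comparing this density with the integrand gives $\mathcal K\ge e^{-C\sqrt\varepsilon k}$.

We next bound $\mathbb E_0\mathcal K$. For a fixed pair, $G\mu$ and the component of $G^{\mathsf T}\psi$ orthogonal to $\mu$ are independent complex Gaussian vectors. Their coordinate variances are approximately $c$ and $2F$. Integrating $p_\varepsilon$ over these coordinates gives $O(\varepsilon^{-2})$. It remains to integrate their densities, evaluated at $h$ and $w_\perp$, over typical pairs. The following exponents are per factor of $k$ and hold up to $o_\varepsilon(1)$.

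The function $(b+|H|^2)e^{-|H|^2/c}/(\pi cs)$ is a probability density, and $(|h|^2-|H|^2)/k\approx2\theta bc+b^2F/2$. The $H$ integral therefore has exponent at most
$$-\theta\,\mathbb E\Big[(b+cX)\log\frac{b+cX}s\Big]-2\theta b-\frac{b^2F}{2c}.$$
Put $\sigma_i^0=V_i/(1+tV_i)$. The component of $\mu_i$ orthogonal to $y_i$ has squared norm approximately $kF\sigma_i\sigma_i^0$, and $|w_\perp|^2/k\approx2F-F^2sb/c$. The $\mu$ integral has exponent at most
$$\frac12\sum_i\log(\sigma_i\sigma_i^0)+\frac{Fsb}{2c}.$$

These two exponents and $bd-\log|\sigma_1\sigma_2|$ sum exactly to $-\Phi(t,\theta)$. Lemma 6 gives
$$\mathbb E_0\mathcal K\le e^{k(-\Phi-c_1+o_\varepsilon(1))}.$$
By Lemma 3(c) at $\theta+\delta$ and Markov's inequality, the true pair is $(\rho/2)$-bad with probability at most
$$o(1)+e^{k(C\delta-c_1+o_\varepsilon(1))}.$$
Choosing $\delta$ and then $\varepsilon$ small proves the claim.

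Finally, consider points of the given line within $\delta$ of $(t,\theta)$. The map $H\mapsto H+b\psi/2$ has symmetric Jacobian at least $\frac78I$. By Lemma 3(b) and the second equation in (5), every point of $\mathcal N_{\rho'}$ is within $C(\rho'+\sqrt\delta)\sqrt k$ of the reference pair on their common rows.

For an absent row, set $D'_j=0$ and extend variations by $\dot H_j=A_j\dot\mu$. If $\rho'$ and $\delta$ are small, the averaged Jacobian on a segment between two points of $\mathcal N_{\rho'}$ is then within $1/L$ in norm of an operator admissible at radius $\rho/2$. The permitted sources change it by $O(k^{-1/4})$. A finite cover of $\mathcal I\times[0,\eta]$ gives uniform constants. ∎

### S6. Accuracy of the click rates

First we show that step 1 of the sampler succeeds w.h.p., uniformly on any line. Transport a point forward by a parameter distance $\ell$, initializing new rows by $H_j=A_j\mu$. By Lemma 3, its residual and its distance from the true $(\mu,\sqrt k\sigma)$ increase by at most $C\sqrt{\ell k}+o(\sqrt k)$.

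Transporting $z^{\rm ex}$ from a fine finite set of points shows that, for any fixed $\varepsilon$, $\mathcal N_\varepsilon$ is w.h.p. nonempty along the whole line. By Proposition 5, every point of $\mathcal N_\rho$ with residual at most $1/k$ then lies in $\mathcal N_{C\varepsilon}$.

In $\mathcal N_\rho$, the gradient of $|R|^2/2$ has norm between $|R|/L$ and $C|R|$, and the Hessian has norm $O(\sqrt k)$. Each gradient step reduces $|R|$ by a factor $1-\Omega(k^{-2/3})$. The total path length is at most a constant times the initial residual.

For sufficiently small grid spacing, induction over the grid shows that every descent stays in $\mathcal N_\rho$ and ends with residual at most $1/k$. When $t$ varies, apply this argument on the finitely many lines through the grid times. Step 3 converges for the same reason, because (4) and $\|\hat\Sigma\|\le L$ make $\max_j|\hat\zeta_j|>k^{-1/4}$ negligible.

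From now on, success includes $\|G\|\le C$ and the conclusion of Proposition 5. By (S7) and (S12),
$$\mathbb P\big(z^{\rm ex}\notin\mathcal N_\rho,\ \|G\|\le C\big)\le C\mathcal E/k.\tag{S18}$$
On success and outside this event, the output of step 1 is within $C|\zeta^{\rm ex}|+L/k$ of $z^{\rm ex}$. The Jacobian is Lipschitz in Frobenius norm, and $\Sigma$ is the first block of $\nabla z^{\rm ex}$. By (S13), the contribution to $\mathbb E|\Sigma-\hat\Sigma|^2/k$ is at most
$$C\big(\mathcal E+\mathbb E|\zeta^{\rm ex}|^2/k\big)\le C'\mathcal E .$$
The event (S18) also contributes $O(\mathcal E)$. Failure on a line of varying $t$ contributes at most $C\,\mathbb E[\mathbf 1_{\rm fail}\int(ku+1)\,dt]$, which tends to zero by (S3). Hence
$$\int_{\mathcal I}\int_0^\eta k^{-1}\,\mathbb E|\Sigma-\hat\Sigma|^2\,d\theta\,dt\to0.\tag{S19}$$

The matrix $\hat\Sigma(G\setminus A_j)$ does not use row $j$. Therefore (4) gives
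$$\mathbb E\sum_{j,i}|\hat\xi_{ji}-\Xi_i(A_j,\Sigma^j)|^2\le Ck^{-1}\,\mathbb E|\Sigma-\hat\Sigma|^2 .$$
Together with (S12), this proves $\iint\mathbb E|\hat\zeta-\zeta^{\rm ex}|^2\to0$.

Let $\mathcal G_t$ be the success event on $\{t\}\times[0,\eta]$, including the bounds $N\le Ck$ and $b+c\le C$. Proposition 5, (S7) and (S18) yield
$$\iint\mathbb E\big[\mathbf 1_{\mathcal G_t}\big(|\mu-\hat\mu|^2+k|b-\hat b|^2\big)\big]\to0 .$$
Wick's formula gives
$$k\,\mathbb E_A(W-\hat W)^2\le C\big(|\mu-\hat\mu|^2+k|b-\hat b|^2+k^{-1}|\Sigma-\hat\Sigma|^2\big).$$
Define
$$\mathcal H=k\int_0^\eta\mathbb E_A\big(\sqrt W-\sqrt{\hat W}\big)^2d\theta .$$
Since $W\ge b_0$ by Lemma 1, we conclude that
$$\boxed{\int_{\mathcal I}\Big(\mathbb E[\mathbf 1_{\mathcal G_t}\mathcal H]+\mathbb P(\mathcal G_t^c)\Big)dt\to0.}\tag{S20}$$

### S7. Transfer to finite dimensional Haar interferometers

For $m\ge N+k$, an $N\times k$ block $M$ of a Haar unitary has density [20]
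$$\pi^{-Nk}\prod_{j=1}^k\frac{(m-j)!}{(m-N-j)!}\,\det(I-M^*M)^{m-N-k}\,\mathbf 1_{\|M\|\le1}.$$
The constant is at most $(m/\pi)^{Nk}$. Apply $\log(1-q)\le-q-q^2/2$ to each eigenvalue of $M^*M$. The ratio of this density to the Gaussian density of variance $1/m$ is then at most
$$\exp\frac{k(N+k)^2}{2(m-N-k)}\le C\qquad(N\le Ck,\ m\ge k^3).\tag{S21}$$

The weight $Z$ is the same function of the selected rows in both ensembles, and $N$ has the same law. Thus, for distinct labels and $N\le Ck$, every nonnegative Haar expectation is at most a constant times its Gaussian counterpart. The expected number of colliding pairs is
$$\tfrac12\eta^2\,\mathbb E\sum_i\mathbb S|(U\beta)_i|^4=O(k^2/m).$$

*Proof of Theorem 1.* Apply (S21) to the selected rows together with the additional row $A$ in $\mathcal H$. On $\mathcal G_t$, values of $A$ among the selected rows contribute at most
$$\frac km\int_0^\eta\sum_j(W+\hat W)(A_j)\,d\theta=O(k^2/m).$$
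By (S20), $\mathcal H\to0$ in probability under the joint law of $U$, $t$ and the exact process, uniformly in $m\ge k^3$.

We finish with a standard Hellinger argument [21]. Given $U,t,y$, let a hybrid process use the rates $\hat W$ until the integral defining $\mathcal H$ reaches $\varepsilon$, and the rates $W$ afterwards. Its Hellinger affinity with the exact process is at least $e^{-\varepsilon/2}$, so their total variation distance is at most $\sqrt\varepsilon$. The hybrid agrees with the sampler unless it switches. Hence
$$\mathbb E_Ud_{\rm TV}(P_U,Q_U)\le2\sqrt\varepsilon+\mathbb P(\mathcal H\ge\varepsilon)+o(1).$$
Let $k\to\infty$ and then $\varepsilon\to0$. The operation count is in Appendix B. ∎

*Proof of Theorem 2.* By (S21), it suffices to treat Gaussian rows. Given $y_T$, the rows are independent of $y_t$. Their mutual information is therefore at most that of the Gaussian pair $(y_t,y_T)$, which is $O(tk)$ as $t\downarrow0$. Conditioning on $y_t$ thus changes the log likelihood by $O(tk+1)$ in $L^1$. Lemma 3(c) gives convergence to $\lim_{t\downarrow0}\Phi(t,\eta)$.

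At $t=0$, the fixed point equation of Lemma 2 has the root $\alpha=1$. The same derivative bound shows that it has at most one root in $(0,1)$. As $\alpha\to1$,
$$\lambda\to2\theta(V_1^2+V_2^2)/s=\theta\cosh2r .$$
If $\theta\cosh2r>1$, the limit as $t\downarrow0$ must therefore be the root below $1$, for which $c>0$.

Conversely, a root $\alpha<1$ satisfies, by Jensen's inequality,
$$1-\alpha=\theta\,\mathbb E(1-\nu)\le\frac{\theta c}s=\theta(1-\alpha)\frac{K^2+\alpha}{K^2-\alpha^2}<\theta(1-\alpha)\cosh2r .$$
So $c=0$ when $\theta\cosh2r\le1$. The integrand in (S11) is positive exactly when $c>0$, which proves the last assertion. ∎
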